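# Invariant Federated Learning at Every Penalty Strength: Global Convergence and a Sharp Out-of-Distribution Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the objective of Federated Learning with Invariant Penalty for Generalization (FedIPG), introduced by Hao et al. Their convergence theorem needs a penalty weight $\lambda$ small enough to keep the objective convex. We remove this restriction. For $N$ least-squares clients in dimension $d$ and any $\lambda$, the global minimum is reached to accuracy $\epsilon$ in $(C/\epsilon)^{3N+2}\log(2d)$ communication rounds. For general strongly convex losses, $e^{O(1/\epsilon)}\log(2d)$ rounds suffice for any fixed $\lambda$ and any number of clients, provided that the variation of each Hessian is dominated by a matrix of bounded trace. This covers regularized logistic regression. A lower bound shows that the order of this exponent is optimal once $\lambda$ passes an explicit threshold. We also correct the out-of-distribution bound for FedIPG and determine its best constants.

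**Index Terms**—Invariant learning, federated learning, out-of-distribution generalization, global convergence, communication complexity

## I. Introduction

A model trained on edge devices is often deployed on clients that took no part in training. Invariant learning tries to protect these clients by favoring parameters that behave consistently across environments. Hao et al. [1] bring this idea to federated learning (FL) through FedIPG, in which client $i$ adds the penalty $\lambda\langle\nabla R_i(w),w\rangle^2$ to its risk $R_i(w)$.

Their analysis has two parts. Theorem 3 of [1] bounds the out-of-distribution (OOD) risk in terms of the penalty. Theorem 6 gives convergence to the global minimizer at rate $O(1/T)$ when $\lambda$ is small enough to preserve convexity. However, a convexity-preserving penalty is generally too weak to control the OOD risk on distant distributions, as Section IV-A quantifies. For a stronger penalty, the FedIPG iteration can stop at a spurious local minimum. Generic remedies are expensive: uploading the Hessians of quadratic risks takes order $d$ rounds, and grid search takes exponentially many.

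We keep the FedIPG objective and give two new algorithms that minimize it globally for every $\lambda$, with a number of rounds logarithmic in $d$. Let $\theta$ bound the amount by which a client can improve on the zero model. Our contributions are the following.

- **Global convergence for every $\lambda$.** For a fixed number of least-squares clients, the number of rounds is polynomial in $1/\epsilon$ (Theorem 3). For general losses it is $e^{O(1/\epsilon)}$, independently of the number of clients (Theorem 4).
- **An optimal exponent and a sharp threshold.** If $2\lambda\theta<1$, FedIPG converges linearly on all losses close enough to quadratic (Theorem 2). If $2\lambda\theta>1$, two clients with losses arbitrarily close to quadratic can require $e^{\Omega(1/\epsilon)}$ communication (Theorem 5).
- **A sharp OOD bound.** The bound in [1] omits a necessary curvature term. We restore it and give constants that are attained simultaneously (Theorem 1).

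## II. Related Work

In federated learning, the closest works are FedIPG [1] and FedIIR [2]. The latter aligns gradients across clients and also analyzes generalization and convergence. Lan and Zhang [3] obtain optimal communication bounds for risk-averse distributed problems under convexity. We know of no earlier global guarantee for the nonconvex FedIPG objective with a number of rounds sublinear in $d$.

In centralized learning, the FedIPG penalty for linear predictors is the IRMv1 penalty [4], and the affine model of OOD distributions comes from risk extrapolation [5]. Wang et al. [6] prove global convergence for a different nonconvex invariance objective under causal identification conditions. Gu et al. [7] show that finding an invariant predictor is NP-hard in general. We assume no causal model and seek an additive approximation.

In global optimization, systems with a fixed number of quadratic equations can be decided in time polynomial in $d$, given the full matrices [8], [9]. Barak et al. [10] approximate certain quartic problems in time $\mathrm{poly}(d)\exp(\mathrm{poly}(1/\epsilon))$ under a Frobenius norm bound. Bounds for Langevin dynamics are generally exponential in $d$ [11], and become dimension-free under a kernel regularizer with decaying spectrum [12]. The FedIPG objective has neither property.

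Several of our tools are borrowed. Using second-order conditions as a global certificate is familiar from low-rank semidefinite programming [13]. Our deflation step was suggested by the convexity of the joint essential numerical range [14]. We also use the randomized power method [15], negative-curvature descent [16], and a change of measure that steers a noisy process [17]. Assumption 2 is a third-order analogue of matrix smoothness [18]. The lower bound combines hidden bumps [19] with set disjointness [20].

## III. The System Model

### A. The Federated Objective

We consider the $N$ clients that remain after the exit step of [1]. They have risks $R_i:\mathbb R^d\to\mathbb R$ and weights $a_i>0$ summing to one. For $\lambda>0$, define

$$R=\sum_i a_iR_i,\qquad p_i(w)=\langle\nabla R_i(w),w\rangle,\qquad f=R+\lambda\sum_i a_ip_i^2 .\tag{1}$$

Let $w^I$ be a global minimizer of $f$ and let $f^*=f(w^I)$. A point $w$ is *$\epsilon$-optimal* if $f(w)\le f^*+\epsilon$.

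In one *round*, the server broadcasts $O(1)$ scalars and vectors in $\mathbb R^d$, and each client returns $O(1)$ of them. As in [1], the upper bounds use exact real arithmetic. The algorithms know the constants in the assumptions.

**Assumption 1** (Smoothness and Convexity). Each $R_i$ is twice continuously differentiable, with $\mu I\preceq\nabla^2R_i\preceq LI$ and $R_i(0)-\min R_i\le\theta$, where $\mu,\theta>0$.

Put $\beta=\sqrt{8\theta/\mu}$. By strong convexity, the minimizers of $R_i$ and of $R$ lie within $\beta/2$ of the origin. Likewise, every $w$ with $R(w)\le R(0)$ lies within $\beta/2$ of the minimizer of $R$. Since $R(w^I)\le f(0)=R(0)$ and $p_i(w)\ge R_i(w)-R_i(0)$, we obtain

$$\|w^I\|\le\beta,\qquad \|\nabla R_i(w)\|\le L(\|w\|+\beta/2),\qquad p_i(w)\ge-\theta .\tag{2}$$

No separate compactness or bounded-gradient assumption is needed.

### B. The Landscape of a Strong Penalty

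Let every client have $R_i(w)=\frac12\|w-e_1\|^2$, so that $\theta=\frac12$. At $w=e_1/2$ we have $\nabla^2f=(1-\lambda)I$. For $\lambda>1$, all $d$ directions therefore have negative curvature, and the negative part of the Hessian has trace of order $d$.

For $d=1$, the same example gives $f'(w)=(w-1)(4\lambda w^2-2\lambda w+1)$. When $\lambda>4$, gradient flow from the origin stops at a non-global minimum. Large penalties thus call for a different iteration.

## IV. Generalization and Convergence Analysis

### A. Out-of-Distribution Generalization

In this subsection $N\ge2$ and $a_i=1/N$. Following [1], [5], let $R_{OOD}=\sum_i\xi_iR_i$, where $\sum_i\xi_i=1$ and $\xi_i\ge-\upsilon$ for some $\upsilon\ge0$. Write $\operatorname{osc}x_i=\max_ix_i-\min_ix_i$ and $\Gamma=(1-1/N)(1+N\upsilon)$.

**Theorem 1** (The Sharp OOD Bound). *Under Assumption 1, every $w$ satisfies*

$$R_{OOD}(w)\le R(w)+\Gamma\operatorname{osc}R_i(0)+\Gamma\operatorname{osc}p_i(w)+\Gamma'\,\frac{L-\mu}{2}\|w\|^2\tag{3}$$

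*with $\Gamma'=\Gamma$. If $R_{OOD}$ is itself $\mu$-strongly convex, (3) holds with $\Gamma'=N\Gamma/(N\Gamma+1)<1$. In both cases, equality is attained for any prescribed values of the two oscillations.*

*Proof.* For $x\in\mathbb R^N$ with mean $\bar x$,

$$\sum_i\xi_ix_i-\bar x=\sum_i(\xi_i+\upsilon)(x_i-\bar x)\le(1+N\upsilon)(\max_ix_i-\bar x)\le\Gamma\operatorname{osc}x_i .\tag{4}$$

Expanding $R_i(0)$ around $w$ gives numbers $t_i\in[0,1]$ with

$$R_i(w)=R_i(0)+p_i(w)-\tfrac12\big(\mu+(L-\mu)t_i\big)\|w\|^2 .$$

Apply (4) to the first two terms. The third contributes $\frac12(L-\mu)\|w\|^2s$ to $R_{OOD}-R$, where $s=\bar t-\sum_i\xi_it_i$. We may assume $(L-\mu)\|w\|>0$. With $o=\operatorname{osc}t_i\le1$, (4) gives $s\le\Gamma o\le\Gamma$.

If $R_{OOD}$ is $\mu$-strongly convex, then $\sum_i\xi_it_i\ge0$. Hence also $s\le\bar t\le1-o/N$, and $\min\{\Gamma o,1-o/N\}\le N\Gamma/(N\Gamma+1)$.

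For equality, take $d=1$, $w=1$ and $\xi=(1+(N-1)\upsilon,-\upsilon,\dots,-\upsilon)$. A quadratic can have any prescribed $R_i(0)$, $p_i(1)$ and $t_i$. Let clients $2,\dots,N$ be identical with $t_i=1$, and give client 1 the larger values of $R_i(0)$ and $p_i(1)$. Take $t_1=0$ in the first case. In the second, take $t_1=1-N/(N\Gamma+1)$, which makes $\sum_i\xi_it_i=0$. All the estimates used are then equalities. ∎

Taking all $p_i(1)=0$ and all $R_i(0)$ equal shows that [1, Theorem 3], which has no curvature term, fails when $L>\mu$. Its proof interchanges $L$ and $\mu$.

Now let $\chi^2=\sum_i(\xi_i-a_i)^2/a_i$. Using $(\xi_i-a_i)p_i\le\lambda a_ip_i^2+(\xi_i-a_i)^2/(4\lambda a_i)$ for the penalty term in the proof gives

$$R_{OOD}(w)\le f(w)+\frac{\chi^2}{4\lambda}+\Gamma\operatorname{osc}R_i(0)+\Gamma'\,\frac{L-\mu}{2}\|w\|^2 .\tag{5}$$

For an $\epsilon$-optimal $w$, the first term is at most $R(w^\circ)+\epsilon$ for every invariant $w^\circ$, meaning that all $p_i(w^\circ)=0$. If $2\lambda\theta\le1$ and $\chi^2>2$, the second term exceeds $\theta$, the largest possible gain in training risk. A useful guarantee from (5) on such distributions therefore needs $2\lambda\theta>1$.

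### B. Convergence under a Weak Penalty

**Assumption 2** (Matrix-Lipschitz Hessian). Client $i$ knows a matrix $Q_i\succeq0$ such that, for all $x,y$,

$$-\|x-y\|Q_i\preceq\nabla^2R_i(x)-\nabla^2R_i(y)\preceq\|x-y\|Q_i .$$

Let $\rho=\max_i\|Q_i\|$, and let $q$ be an upper bound on $\sum_ia_i\operatorname{tr}Q_i$.

The Hessian assumption of [1] is the case $Q_i=\rho I$. Least squares has $q=0$. Ridge-regularized logistic regression admits $Q_i=\frac1{10}\mathbb E_i[\|x\|xx^\top]$, so one can take $q=\frac1{10}$ in every dimension when $\|x\|\le1$.

**Lemma 1** (Local Models). *Fix $z$ and write $g_i=\nabla R_i(z)$, $H_i=\nabla^2R_i(z)$ and $c_i=\nabla p_i(z)=g_i+H_iz$. For $w=z+\Delta$, define*

$$\tilde R_i(\Delta)=R_i(z)+g_i^\top\Delta+\tfrac12\Delta^\top H_i\Delta,$$

$$\tilde p_i(\Delta)=\langle g_i+H_i\Delta,w\rangle=p_i(z)+c_i^\top\Delta+\Delta^\top H_i\Delta .$$

*Then*

$$|R_i(w)-\tilde R_i(\Delta)|\le\tfrac16\|\Delta\|\,\Delta^\top Q_i\Delta,\qquad |p_i(w)-\tilde p_i(\Delta)|\le\tfrac12\|w\|\,\Delta^\top Q_i\Delta .$$

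*Proof.* The first bound is Taylor's formula. For the second, the function $x\mapsto(R_i(x+sw)-R_i(x))/s$ has Hessian between $\pm\|w\|Q_i$. Its first-order Taylor remainder from $z$ to $z+\Delta$ is therefore at most $\frac12\|w\|\Delta^\top Q_i\Delta$ in absolute value. Let $s\to0$. ∎

**Theorem 2** (Linear Convergence). *Let Assumptions 1 and 2 hold. Suppose that the ball $\|w\|\le\beta_0$ contains $w^I$ and that $\|\nabla R_i\|\le G$ on it. Put*

$$\vartheta=\min\{\theta,\ \theta/2+\rho\beta_0^3/6\},\qquad\mu'=\mu(1-4\lambda\vartheta)-2\lambda G\rho\beta_0^2,$$

$$L'=L+2\lambda(G+L\beta_0)^2+2\lambda G\beta_0(2L+\rho\beta_0).$$

*If $\mu'>0$, then FedIPG started at $0$, with step $1/L'$ and projection onto the ball at the server, satisfies $f(w^T)-f^*\le\theta(1-\mu'/L')^T$.*

*Proof.* Let $z$ lie in the ball. Lemma 1 with $\Delta=\pm z$ gives $-\theta\le R_i(2z)-R_i(0)\le2p_i(z)+\rho\beta_0^3/3$. Together with (2), this shows $p_i(z)\ge-\vartheta$.

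For $w=z+\Delta$ in the ball, use $p_i(w)^2\ge2p_i(z)p_i(w)-p_i(z)^2$, the bound $|p_i(z)|\le G\beta_0$, and Lemma 1 to get

$$f(w)-f(z)-\nabla f(z)^\top\Delta\ge\tfrac{\mu'}2\|\Delta\|^2-\tfrac\rho6\|\Delta\|^3 .$$

Add the same inequality with $z$ and $w$ exchanged, and sum over ever finer subdivisions of a segment. The cubic terms vanish in the limit, so $f$ is $\mu'$-strongly convex on the ball.

On the ball, $\nabla p_i$ has norm at most $G+L\beta_0$ and Lipschitz constant at most $2L+\rho\beta_0$. Hence $f$ is $L'$-smooth there. The iteration is projected gradient descent on $f$, so each step multiplies $f-f^*$ by at most $1-\mu'/L'$. Finally, $f(0)-f^*\le\theta$. ∎

This range contains the range $\lambda<\mu/(8\theta\mu+2G\rho\beta_0^2)$ used in the proof of [1, Theorem 4], whose statement prints $8\theta\mu^2$. As $\rho\to0$, our condition becomes $2\lambda\theta<1$. We now turn to arbitrary $\lambda$.

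### C. Global Convergence for Least-Squares Clients

**Theorem 3** (A Polynomial Rate for Every Penalty). *Let the $R_i$ be quadratic and satisfy Assumption 1. For every $\lambda>0$, $\epsilon\in(0,\theta]$ and $\delta\in(0,1)$, Algorithm 1 returns an $\epsilon$-optimal point with probability at least $1-\delta$ in at most*

$$(C\theta/\epsilon)^{3N+2}\log(2d/\delta)$$

*rounds, where $C$ depends only on $L/\mu$ and $\lambda\theta$.*

In the algorithms and proofs of this subsection and the next, we replace $R_i(w)$ by $R_i(\beta w)/(L\beta^2)$. This changes $(\lambda,q,\epsilon)$ to $(\lambda L\beta^2,\ q\beta/L,\ \epsilon/(L\beta^2))$ and gives

$$L=\beta=1,\qquad\theta=\mu/8\le1/8 .$$

We use the following form of the power method [15].

**Lemma 2** (Lowest Curvature). *Let $H$ be a symmetric operator on a nonzero space of dimension at most $d$, with $\|H\|\le W$, and let $0<\gamma\le W$. Using $O((W/\gamma)\log(2d/\delta))$ products with $H$, one finds a unit vector $e$ that satisfies $e^\top He\le\lambda_{\min}(H)+\gamma$ with probability at least $1-\delta$.*

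*Proof.* Let $Z=2WI-H\succ0$, let $x$ be uniform on the sphere, and put $e=Z^kx/\|Z^kx\|$. The coordinate $x_1$ of $x$ along a top eigenvector of $Z$ satisfies $|x_1|\ge\delta/\sqrt d$ with probability at least $1-\delta$. On this event, Jensen's inequality gives

$$e^\top Ze=\frac{x^\top Z^{2k+1}x}{x^\top Z^{2k}x}\ge(x^\top Z^{2k}x)^{1/(2k)}\ge\|Z\||x_1|^{1/k}\ge\|Z\|-\frac{3W}{k}\log\frac{\sqrt d}{\delta}.$$

Choose $k$ so that the last term is at most $\gamma$. ∎

Write $A_i=\nabla^2R_i$ and $A(y)=\sum_ia_iy_iA_i$. Then $\|A(y)\|\le\|y\|_\infty$, and a product with $A(y)$ costs one round. Set

$$B=\tfrac12+\sqrt{(4+6\lambda)/\mu},\qquad Y=1+2\lambda B(B+1),\qquad\gamma=\epsilon/(11+8B^2).$$

Let $\mathcal Y=(\gamma\mathbb Z\cap[-Y,Y])^N$, $m=|\mathcal Y|$, $J=(N+1)\lceil mY/\gamma\rceil$ and $k=\lceil10Y/\gamma\rceil$.

> **Algorithm 1: Subspace deflation**
>
> 1. Set $V_0=\operatorname{span}\{\nabla R_i(0):1\le i\le N\}$.
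> 2. For $j=0,\dots,J-1$ and each $y\in\mathcal Y$, apply Lemma 2 to $A(y)$ compressed to $V_j^\perp$, with accuracy $\gamma$ and failure probability $\delta/(mJ)$. Call the result $e_{j,y}$. Let $V_{j+1}$ be spanned by $V_j$ and all the vectors $e_{j,y}$ and $A(y)e_{j,y}$. If $V_j=\mathbb R^d$, keep it unchanged.
> 3. Form $S=\operatorname{span}\{A(y)^tx:\ y\in\mathcal Y,\ x\in V_J,\ 0\le t\le k\}$.
> 4. Collect the products of every $A_i$ with a basis of $S$. The server returns a global minimizer of $f$ on $S$.

*Proof of Theorem 3.* Assume that all calls to Lemma 2 succeed. We show that $S$ contains an $\epsilon$-optimal point.

*Step 1: a window of stable curvature.* Define

$$\alpha_j(y)=\min\{x^\top A(y)x:\ x\in V_j^\perp,\ \|x\|\le1\}\in[-Y,0].$$

This is nondecreasing in $j$, and $\sum_{y\in\mathcal Y}\alpha_j(y)$ increases by at most $mY$ in total. Split the $J$ steps into blocks of length $N+1$. Some block starts at an index $j$ with

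$$\alpha_{j+N+1}(y)\le\alpha_j(y)+\gamma\quad\text{for all }y\in\mathcal Y.\tag{6}$$

Put $V=V_j$, and let $u$ be the orthogonal projection of $w^I$ onto $V$.

*Step 2: a minimizer on a slice.* Let $w'$ minimize $f$ on $\mathcal A=u+(S\cap V^\perp)\subseteq S$. Since $\|u\|\le1$, smoothness and (2) give $f(u)-\min R\le2+3\lambda$. As $R(w')\le f(u)$, strong convexity gives $\|w'\|\le B$.

Thus $y_i=\frac12+2\lambda p_i(w')$ lies in $[-Y,Y]$. Choose $\bar y\in\mathcal Y$ with $\|y-\bar y\|_\infty\le\gamma$ and write $\bar A=A(\bar y)$. Completing the squares in (1) gives

$$f(w)=\ell(w)+\lambda\sum_ia_i\big(p_i(w)-p_i(w')\big)^2,\qquad\ell(w)=\ell(0)+g^\top w+w^\top A(y)w,\tag{7}$$

with $g\in V_0$. In particular, $\ell\le f$ and $\ell(w')=f(w')$. Also, $\nabla\ell(w')=\nabla f(w')$ is orthogonal to $S\cap V^\perp$.

*Step 3: $\ell$ is almost convex along $V^\perp$.* Suppose that $\alpha_j(\bar y)<-3\gamma$. By (6), each of $e_{j,\bar y},\dots,e_{j+N,\bar y}$ satisfies $e^\top\bar Ae<-\gamma$. By construction, these vectors lie in $S\cap V^\perp$, are orthonormal, and are pairwise $\bar A$-orthogonal. Hence $A(y)$ is negative definite on their span.

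That span has dimension $N+1$, so it contains a vector $x\ne0$ orthogonal to all $\nabla p_i(w')$. By (7),

$$f(w'+tx)=f(w')+t^2x^\top A(y)x+O(t^4),$$

which contradicts the choice of $w'$. Therefore $\bar A\succeq-3\gamma I$ and $A(y)\succeq-4\gamma I$ on $V^\perp$.

*Step 4: comparison with $w^I$.* Define $h(w)=\ell(0)+g^\top w+w^\top\bar Aw+9\gamma\|w\|^2$. It is convex and $20Y$-smooth on $u+V^\perp$, and

$$\ell(w)+8\gamma\|w\|^2\le h(w)\le\ell(w)+10\gamma\|w\|^2 .$$

Consider $k$ steps of gradient descent for $h$ on $u+V^\perp$, started at $u$ with step $1/(20Y)$. Projection onto $V^\perp$ only subtracts a vector of $V$, so the $t$-th iterate lies in $V+\bar AV+\dots+\bar A^tV$. The last iterate $\tilde w$ therefore lies in $\mathcal A$. Since $w^I\in u+V^\perp$, the standard bound for smooth convex gradient descent gives

$$h(\tilde w)\le h(w^I)+10Y\|w^I-u\|^2/k\le f^*+11\gamma .$$

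On the other hand, Steps 2 and 3 give

$$\ell(\tilde w)\ge f(w')-4\gamma\|\tilde w-w'\|^2\ge f(w')-8\gamma\|\tilde w\|^2-8\gamma B^2 .$$

Hence $f(w')\le h(\tilde w)+8\gamma B^2\le f^*+\epsilon$.

*Step 5: the number of rounds.* We have $\dim V_J\le N+2mJ$, so lines 3 and 4 of the algorithm take $O(Nm^3(Y/\gamma)^2)$ rounds. Line 2 takes $O(mJ(Y/\gamma)\log(2dmJ/\delta))$ rounds. Substituting $m\le(3Y/\gamma)^N$ proves the claim. ∎

The theorem bounds communication. The server's final problem is still nonconvex, but its size is bounded independently of $d$.

### D. Global Convergence for General Losses

The next result allows non-quadratic risks and removes the dependence on $N$.

**Theorem 4** (Every Penalty and Any Number of Clients). *Let Assumptions 1 and 2 hold, and put*

$$\Lambda=7\lambda L^2\beta^4+2(1+7\lambda L\beta^2)q\beta^3,\qquad X=(L\beta^2+\Lambda)/\epsilon .$$

*For every $\lambda>0$, $\epsilon\in(0,\theta]$ and $\delta\in(0,1)$, Algorithm 2 returns an $\epsilon$-optimal point with probability at least $1-\delta$ in*

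$$O\big(e^{4\Lambda/\epsilon}\,X^5\log(dX)\log(2/\delta)\big)$$

*rounds. The implied constant is absolute.*

In normalized units, let

$$\omega=1+7\lambda,\qquad D=\omega\sum_ia_iQ_i,\qquad\Lambda=7\lambda+2\omega q,\qquad W=2\omega+4\Lambda .$$

The obstacle is the one in Section III-B: at a point $z$, the negative curvature of $f$ can have trace of order $d$. We remove it by probing two mirrored points $z\pm v$. The better probe yields a lower model of $f$ whose negative curvature has trace at most $\Lambda$.

**Lemma 3** (Mirrored Probes). *Let $\|z\|\le1$ and $\gamma,\delta\in(0,1)$, and use the notation of Lemma 1. In $O((W/\gamma)^3\log(dW/(\gamma\delta)))$ rounds one can compute a vector $v$ with the following properties. Put $h_i=v^\top H_iv$, $F=\min\{f(z+v),f(z-v)\}$ and*

$$b=\sum_ia_i\big[g_i+2\lambda(p_i(z)+h_i)c_i\big],\qquad K=2D+\lambda\sum_ia_i\big[c_ic_i^\top+4H_ivv^\top H_i\big].$$

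*Then $\|b\|\le2\omega$ and $\operatorname{tr}K\le\Lambda$ always hold. With probability at least $1-\delta$, the vector $\Delta=w^I-z$ satisfies*

$$f^*\ge F+b^\top\Delta-\Delta^\top K\Delta-2\gamma .\tag{8}$$

*Proof. Step 1: an even quartic.* By (2), $\|g_i\|\le\frac32$, $\|c_i\|\le\frac52$ and $-\theta\le p_i(z)\le\frac32$. Define

$$U(\Delta)=\sum_ia_i\big[\tilde R_i(\Delta)+\lambda\tilde p_i(\Delta)^2\big]+\Delta^\top D\Delta .$$

Suppose that $\|\Delta\|\le2$ and $\|z+\Delta\|\le\frac32$. Then $|p_i(z+\Delta)|+|\tilde p_i(\Delta)|\le3+\frac{21}4$, so Lemma 1 gives $|p_i(z+\Delta)^2-\tilde p_i(\Delta)^2|\le7\Delta^\top Q_i\Delta$. Consequently,

$$f(z+\Delta)\le U(\Delta)\le f(z+\Delta)+2\Delta^\top D\Delta .\tag{9}$$

The even part of $U-f(z)$ is

$$\Phi(v)=v^\top Mv+\lambda\sum_ia_ih_i^2,\qquad M=D+\sum_ia_i\big[(\tfrac12+2\lambda p_i(z))H_i+\lambda c_ic_i^\top\big].$$

Its Hessian satisfies

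$$\tfrac12\nabla^2\Phi(v)=M+\lambda\sum_ia_i\big[2h_iH_i+4H_ivv^\top H_i\big].\tag{10}$$

Call $v$ *balanced* if $v^\top Mv+2\lambda\sum_ia_ih_i^2=0$. Since $M\succeq-2\lambda\theta\sum_ia_iH_i$, a balanced $v$ satisfies

$$\Big(\sum_ia_ih_i\Big)^2\le\sum_ia_ih_i^2\le\theta\sum_ia_ih_i .$$

Thus $\mu\|v\|^2\le\sum_ia_ih_i\le\theta$, and

$$\|v\|^2\le\tfrac18,\qquad\Phi(v)=-\lambda\sum_ia_ih_i^2\ge-\lambda/64 .\tag{11}$$

For balanced $v$ it follows that

$$\|b\|\le\tfrac32+9\lambda\le2\omega,\qquad\operatorname{tr}K\le2\omega q+\tfrac{27}4\lambda\le\Lambda,\qquad\|\nabla^2\Phi(v)\|\le1+20\lambda+2\omega q\le W .$$

*Step 2: computing $v$.* Start at the balanced point $v=0$. Apply Lemma 2 to $\nabla^2\Phi(v)$ with accuracy $\gamma/2$, and stop if $e^\top\nabla^2\Phi(v)e>-\gamma/2$. Otherwise put $s^2=\gamma/(8\lambda)$. As $\Phi$ is quartic,

$$\frac{\Phi(v+se)+\Phi(v-se)}2=\Phi(v)+\frac{s^2}2e^\top\nabla^2\Phi(v)e+\lambda s^4\sum_ia_i(e^\top H_ie)^2\le\Phi(v)-\frac{\gamma^2}{64\lambda}.$$

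Let $x$ be the better of $v\pm se$. Then $\Phi(x)<0$, so $x^\top Mx<0$. Replace $v$ by $tx$, where

$$t^2=\frac{-x^\top Mx}{2\lambda\sum_ia_i(x^\top H_ix)^2}.$$

This point minimizes $\Phi$ on the line spanned by $x$ and is balanced. Repeat the procedure.

By (11), there are at most $\lambda^2/\gamma^2$ moves. Give each call to Lemma 2 failure probability $\delta/(1+\lambda^2/\gamma^2)$. The final $v$ is always balanced, and $\nabla^2\Phi(v)\succeq-\gamma I$ with probability at least $1-\delta$. Each product or evaluation is a weighted sum of local terms and costs one round.

*Step 3: the lower model.* Put $m_i=p_i(z)+h_i$. Use $\tilde p_i^2\ge2m_i\tilde p_i-m_i^2$ and $2m_ip_i(z)-m_i^2=p_i(z)^2-h_i^2$ to obtain

$$U(\Delta)\ge f(z)-\lambda\sum_ia_ih_i^2+b^\top\Delta+\Delta^\top\Big[D+\sum_ia_i(\tfrac12+2\lambda m_i)H_i\Big]\Delta .$$

By (11), the first two terms sum to $f(z)+\Phi(v)=\frac12(U(v)+U(-v))$, which is at least $F$ by (9). By (10), the matrix in brackets equals $\frac12\nabla^2\Phi(v)-K+2D$. Take $\Delta=w^I-z$, so that $\|\Delta\|\le2$. The upper bound in (9) now gives (8). ∎

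> **Algorithm 2: Search with mirrored probes**
>
> Set $\eta=\epsilon/(4W^2)$, $\tau=\epsilon/(2\Lambda)$ and $n=\lceil4/(\eta\epsilon)\rceil$. Perform $\lceil4e^{4\Lambda/\epsilon}\log(1/\delta)\rceil$ independent runs. Each starts at $z_0=0$ and does the following for $t=0,\dots,n-1$.
>
> 1. Apply Lemma 3 at $z_t$ with $\gamma=\epsilon/16$ and failure probability $1/(4n)$. This defines $v_t,F_t,b_t,K_t$.
> 2. Client $i$ sends an independent sample $\zeta_{t,i}\sim\mathcal N(0,\ 2\omega Q_i+\lambda c_ic_i^\top+4\lambda H_iv_tv_t^\top H_i)$. The server forms $\zeta_t=\sum_i\sqrt{a_i}\,\zeta_{t,i}\sim\mathcal N(0,K_t)$.
> 3. Let $z_{t+1}$ be the projection of $z_t-\eta b_t+\sqrt{\eta\tau}\,\zeta_t$ onto the unit ball.
>
> Return the best of all probes $z_t\pm v_t$.

*Proof of Theorem 4.* Consider one run, with law $\mathbb P$. Write $\Delta_t=w^I-z_t$ and $k_t=\Delta_t^\top K_t\Delta_t\ge0$. Call step $t$ *active* if, at every step $s\le t$, (8) holds and $F_s>f^*+\epsilon$. This is decided before $\zeta_t$ is drawn.

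For the analysis, define a second law $\tilde{\mathbb P}$ by shifting the mean of $\zeta_t$ to $2\sqrt{\eta/\tau}\,K_t\Delta_t$ at active steps. All other conditional distributions stay the same. At an active step, (8) gives $b_t^\top\Delta_t\le k_t-7\epsilon/8$. Also, $\|b_t-2K_t\Delta_t\|\le W$. Projection does not increase the distance to $w^I$, so conditionally on everything before $\zeta_t$,

$$\begin{aligned}\tilde{\mathbb E}\|\Delta_{t+1}\|^2&\le\|\Delta_t\|^2+2\eta(b_t^\top\Delta_t-2k_t)+\eta^2W^2+\eta\tau\Lambda\\&\le\|\Delta_t\|^2-\eta\epsilon-2\eta k_t .\end{aligned}$$

The active steps form an initial segment, and $\|\Delta_0\|\le1$. Summing gives

$$\tilde{\mathbb E}\sum_{t\text{ active}}(\eta\epsilon+2\eta k_t)\le1 .\tag{12}$$

Under $\tilde{\mathbb P}$, all $n$ steps are therefore active with probability at most $1/4$. Some call to Lemma 3 fails with probability at most $1/4$. Hence the event $\mathcal E=\{\min_tF_t\le f^*+\epsilon\}$ has $\tilde{\mathbb P}(\mathcal E)\ge1/2$.

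The relative entropy of $\mathcal N(Kx,K)$ with respect to $\mathcal N(0,K)$ is $\frac12x^\top Kx$, also for singular $K$. The chain rule and (12) give

$$\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)=\frac1\tau\,\tilde{\mathbb E}\sum_{t\text{ active}}2\eta k_t\le\frac{2\Lambda}\epsilon .$$

By data processing, the left side is at least $\tilde{\mathbb P}(\mathcal E)\log(1/\mathbb P(\mathcal E))-\log2$. Therefore $\mathbb P(\mathcal E)\ge\frac14e^{-4\Lambda/\epsilon}$, and some run succeeds with probability at least $1-\delta$.

Each run takes $O((W/\epsilon)^5\log(dW/\epsilon))$ rounds, and $W\le2+6\Lambda$. Undoing the normalization completes the proof. ∎

The error after $T$ rounds thus decays like $1/\log T$. We next show that no faster rate is possible for this class.

## V. The Communication Cost of a Strong Penalty

**Theorem 5** (The Lower Bound above the Threshold). *Let $2\lambda\theta>1$. There are $\mu,L,c_0,\epsilon_0>0$, depending only on $\lambda$ and $\theta$, with the following property. For every $q>0$ and $0<\epsilon\le\epsilon_0\min\{1,q\}$, there is a family of two-client instances satisfying Assumptions 1 and 2, with $d=\Theta(q/\epsilon)$ and $\rho=O(\epsilon)$. Any randomized algorithm that returns an $\epsilon$-optimal point with probability at least $2/3$ on every instance of this family needs, in the worst case,*

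1. *at least $e^{c_0q/\epsilon}$ bits of communication, even with unlimited local computation;*
2. *at least $e^{c_0q/\epsilon}$ evaluations, if it accesses the risks only by evaluating them and their derivatives at chosen points.*

*Proof.* Scale the risks so that $\theta=\frac12$ and $\lambda>1$. The two clients have equal weights.

*Step 1: a sphere of minimizers.* Write $w=(s,v)\in\mathbb R\times\mathbb R^n$ and $r=\|v\|^2$. Put $\alpha=\frac12\min\{1,\lambda-1\}$ and $r_0=(\lambda-1-\alpha)/(4\lambda)>0$. Let $c\in(0,1)$ solve $c+\lambda(1+4\alpha r_0)c^2=1$. Define

$$R_1^0=\tfrac12\big((s-1)^2+r\big),\qquad R_2^0=\tfrac c2(s^2+\alpha r).$$

Then $p_1^0=s^2-s+r$ and $p_2^0=c(s^2+\alpha r)$. Their values $\pi_1,\pi_2$ at $(s,r)=(\frac12,r_0)$ satisfy $1+4\lambda\pi_1=-\alpha$ and $c(1+4\lambda\pi_2)=1$. Expanding the corresponding objective gives, for a constant $f_0$,

$$f^0=f_0+\frac{1-\alpha}4\Big(s-\frac12\Big)^2+\frac\lambda2\sum_{i=1}^2(p_i^0-\pi_i)^2 .$$

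As a function of $(s,r)$, this is coercive and has the unique minimizer $(\frac12,r_0)$. So there is $\sigma>0$, independent of $n$, such that $f^0\ge f_0+\sigma$ outside the shell $|r-r_0|\le r_0/4$.

*Step 2: bumps that leave the penalty unchanged.* Take a maximal set $\mathcal U\subset\{\pm n^{-1/2}\}^n$ with pairwise inner products at most $\frac12$. Maximality and Hoeffding's inequality give $|\mathcal U|\ge e^{n/8}$. The cones $C_u=\{v\ne0:\langle u,v\rangle\ge0.9\|v\|\}$, for $u\in\mathcal U$, are disjoint.

Fix smooth functions $\psi_1,\psi_2$ with values in $[0,1]$. Let $\psi_1(r)=1$ on the shell and $\psi_1(r)=0$ for $|r-r_0|\ge r_0/2$. Let $\psi_2$ vanish on $(-\infty,0.9]$, with $\psi_2(1)=1$. Define

$$\phi_u(w)=\psi_1(r)\,\psi_2\big(\langle u,v\rangle/\|v\|\big),$$

extended by zero at $v=0$. The first three derivatives of $\phi_u$ have operator norm at most some $C_1=C_1(\lambda)$. Moreover, $\langle\nabla\phi_u,w\rangle=2r\psi_1'(r)\psi_2$ vanishes on the shell. Enlarging $C_1$, we may assume that it is bounded by $C_1$ everywhere.

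For $X_1,X_2\subseteq\mathcal U$, put

$$R_i=R_i^0-3\epsilon\sum_{u\in X_i}\phi_u,\qquad d=n+1=\lfloor q/(3C_1\epsilon)\rfloor .$$

The supports are disjoint, so Assumption 2 holds with $Q_i=3C_1\epsilon I$. For small $\epsilon_0$, the Hessians lie between $\frac12c\alpha I$ and $2I$. The values $R_i(0)$ and $\min R_i=0$ are unchanged, because $R_i^0\ge c\alpha r_0/4$ on the supports. Thus Assumption 1 holds with $\theta=\frac12$.

*Step 3: locating good points.* On the shell,

$$f=f^0-\frac{3\epsilon}2\sum_{i=1}^2\sum_{u\in X_i}\phi_u .$$

Outside it, use $p_i^2\ge(p_i^0)^2-3C_1\epsilon\big(1+(p_i^0)^2\big)$ and $R_i^0\ge0$. For small $\epsilon_0$, this gives

$$f\ge(1-3C_1\epsilon)(f_0+\sigma)-3\epsilon(1+\lambda C_1)\ge f_0 .$$

If $X_1\cap X_2\ne\emptyset$, then $f^*=f_0-3\epsilon$. Every $\epsilon$-optimal point then has $v\in C_u$ for some $u\in X_1\cap X_2$, since all other points have $f\ge f_0-\frac32\epsilon$.

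*Step 4: counting.* The server can announce the cone containing its output, and the clients can check membership, using $O(\log|\mathcal U|)$ further bits. This decides whether $X_1$ and $X_2$ intersect. Deciding this with error at most $1/3$ requires $\Omega(|\mathcal U|)$ bits [20], which proves the first claim.

For the second claim, take $X_1=\mathcal U$ and $X_2=\{u\}$ with $u$ uniform. Until a query lands in $C_u$, the answers are those of the instance with $X_2=\emptyset$. Hence $k$ evaluations and one output succeed with probability at most $(k+1)/|\mathcal U|$. ∎

Algorithm 2 makes $O(1)$ evaluations per client per round, so the order $1/\epsilon$ of its exponent is optimal in the evaluation model. The same holds for the linear growth of the exponent in $q$ when $q\ge1$. Fixing $\epsilon$ and increasing $q$ shows that the scalar Hessian assumption of [1] alone permits a cost of $e^{\Omega(d)}$.

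Since $\rho\to0$ in these instances as $\epsilon\to0$, Theorems 2 and 5 identify $2\lambda\theta=1$ as the threshold for nearly quadratic losses with unrestricted condition number. Theorem 5 also shows that the polynomial rate of Theorem 3 cannot extend to all losses with a given $q>0$.

## VI. Conclusion

The FedIPG objective can be minimized globally at every penalty strength, with a number of rounds logarithmic in the dimension when $q$ is bounded. The rate is polynomial for a fixed number of least-squares clients. For general losses it is of order $1/\log T$, which is optimal above the threshold. Through (5), these results give OOD guarantees for strongly penalized models.

The bounds are worst-case statements with large constants, and we make no claim about practical speed. We have not shown that the exponent $3N+2$, or the joint dependence of $\Lambda$ on $\lambda$ and $q$, is optimal.
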